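# A short proof of a corrected shrinking projection theorem for monotone mixed equilibrium problems and countable families of quasi-$\phi$-asymptotically nonexpansive mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wangkeeree and Preechasilp stated a strong convergence theorem for a shrinking projection scheme. The scheme couples a mixed equilibrium problem with a uniformly quasi-$\phi$-asymptotically nonexpansive countable family of uniformly Lipschitz mappings. The setting is a bounded closed convex subset of a uniformly smooth, strictly convex Banach space with the Kadec-Klee property. We show by examples on the real line that the printed statement is false, and we give a short, self-contained proof under two added hypotheses, neither of which can be omitted. First, the bifunction is monotone, as their resolvent lemma already requires. Second, the weights satisfy $\limsup_n\min\{\alpha_{n,i},\alpha_{n+1,i}\}>0$ for each $i\ge1$. Without the second hypothesis, the iterates still converge strongly to a solution of the equilibrium problem. Convergence follows from one averaged three-point identity, and the iterates exist by separation in $\mathbb R^m$, without the KKM lemma.

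**Keywords:** mixed equilibrium problems; shrinking projection method; three-point identity; generalized projection

## 1 Introduction

Let $E$ be a real, smooth, strictly convex and reflexive Banach space. Write $J:E\to E^*$ for the normalized duality mapping, so that $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$, and put
$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2 .$$
For $D\subset E$, the generalized projection $\Pi_Dx$ is the minimizer of $\phi(\cdot,x)$ on $D$, provided there is exactly one. This is always so when $D$ is nonempty, closed and convex [2].

Given $C\subset E$, $f:C\times C\to\mathbb R$ and $\varphi:C\to\mathbb R$, let $MEP(f,\varphi,C)$ be the set of $x\in C$ that solve the mixed equilibrium problem
$$f(x,y)+\varphi(y)-\varphi(x)\ge0,\qquad\forall y\in C. \tag{1.1}$$
For $\varphi=0$ this is the problem of Blum and Oettli [3], and we write $EP(f)$ for the solution set. One calls $f$ *relaxed $\xi$-monotone* if
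$$f(x,y)+f(y,x)\le\xi(y-x),\qquad\forall x,y\in C, \tag{1.2}$$
where $\xi:E\to\mathbb R$ is positively homogeneous of some degree greater than $1$. It is *monotone* if (1.2) holds with $\xi=0$.

The shrinking projection method is due to Takahashi, Takeuchi and Kubota [4]. Takahashi and Zembayashi [5] applied it to equilibrium problems in Banach spaces. Chang, Kim and Wang [6] treated countable families of quasi-$\phi$-asymptotically nonexpansive mappings, and Yi [7] studied a Halpern version for one multivalued mapping. In 2013, Wangkeeree and Preechasilp [1] considered mappings $S_1,S_2,\dots$ with common fixed point set $\mathcal F$ and the scheme
$$
\begin{cases}
x_0\in C,\quad C_0=C,\\
w_n=J^{-1}\big(\alpha_{n,0}Jx_0+\sum_{i\ge1}\alpha_{n,i}Jz_{n,i}\big),\quad z_{n,i}\in S_i^nx_n,\\
u_n\in C,\quad f(u_n,y)+\varphi(y)+\frac1{r_n}\langle y-u_n,Ju_n-Jw_n\rangle\ge\varphi(u_n)\quad\forall y\in C,\\
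C_{n+1}=\{v\in C_n:\phi(v,u_n)\le\alpha_{n,0}\phi(v,x_0)+(1-\alpha_{n,0})\phi(v,x_n)+\zeta_n\},\\
x_{n+1}=\Pi_{C_{n+1}}x_0,\quad n\ge0.
\end{cases}\tag{1.3}
$$
Here $\zeta_n=(l_n-1)\sup_{p\in\mathcal F}\phi(p,x_n)$, where $l_n\to1$ are the asymptotic constants of the family.

Their main result [1, Theorem 4.3] asserts that $x_n\to\Pi_\Omega x_0$, where $\Omega=\mathcal F\cap MEP(f,\varphi,C)\ne\emptyset$. It assumes that $E$ is uniformly smooth and strictly convex with the Kadec-Klee property, and that $C$ is bounded, closed and convex. It allows any relaxed $\xi$-monotone $f$ with the usual convexity and continuity properties, and any convex weights with $\alpha_{n,0}\to0$. The remaining hypotheses are recalled in Section 4.

**As printed, that theorem is false**, for two independent reasons.

1. Its proof uses [1, Lemma 3.5], which assumes $\xi(y-x)+\xi(x-y)\le0$, but the theorem omits this assumption. Adding (1.2) to its copy with $x$ and $y$ exchanged shows that the assumption makes $f$ monotone. Conversely, a monotone $f$ satisfies it with $\xi=0$. Without monotonicity the conclusion can fail (Example 4.5).
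2. Nothing prevents the weights from ignoring one of the mappings (Example 4.6). The identity for $\|Jw_n-Jz_{n,i}\|$ displayed before (4.12) in [1] holds when all $z_{n,i}$, $i\ge1$, coincide, but not in general.

We prove the theorem with $f$ monotone and with the condition
$$\limsup_{n\to\infty}\min\{\alpha_{n,i},\alpha_{n+1,i}\}>0 \tag{W$_i$}$$
for each $i\ge1$. This is weaker than $\liminf_n\alpha_{n,i}>0$. No other hypothesis is added, and the scheme is unchanged.

The shortest arguments we know for schemes of this kind have three parts. Convergence of $\{x_n\}$ comes from the nesting of the sets $C_n$; see Kimura and Takahashi [8], who use Mosco convergence, and Bauschke, Chen and Wang [9]. The equilibrium step is handled by the theory of the resolvent [3, 10], which [1] develops from the KKM lemma. The individual mappings are recovered from their convex combination by a version of Xu's uniform convexity inequality [11]; see [6] and, for a recent instance, [12].

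We keep the first idea and replace the other two estimates by the single inequality (4.3). Discarding the sum in (4.3) shows that $\Omega\subset C_n$. Keeping it controls $w_n$ and all the $z_{n,i}$ at once. We need no fixed point theorem, Mosco convergence or Xu-type inequality. We also do not need uniqueness or firm nonexpansiveness of the resolvent, or a proof that the solution sets are closed and convex.

The ingredients are known. The three-point identity appears in Chen and Teboulle [13], and its average is a form of the Bregman variance decomposition [14, 15]. Lemma 3.1 is classical [3]. We prove it by Minty's argument [16] and the separation argument of Fan, Glicksberg and Hoffman [17]; see [18] for this approach to monotonicity. Absorbing $\varphi$ into the bifunction is also a familiar device [19]. Our contribution is the corrected statement and the short route to it.

Section 2 collects facts about $\phi$, and Section 3 shows that $u_n$ exists. Section 4 contains the convergence theorem and the counterexamples. Section 5 treats systems of equilibrium problems, and Section 6 concludes.

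## 2 Preliminaries

From now on, $E$ is a real, uniformly smooth and strictly convex Banach space with the Kadec-Klee property: $y_n\rightharpoonup y$ and $\|y_n\|\to\|y\|$ imply $y_n\to y$. The set $C\subset E$ is nonempty, bounded, closed and convex, and $M=\sup_{x\in C}\|x\|$.

We use the following textbook facts [20]. The space $E$ is reflexive and $E^*$ is uniformly convex. The mapping $J$ is a norm-to-norm continuous monotone bijection, and $2J$ is the derivative of $\|\cdot\|^2$. The set $C$ is weakly compact, and convex lower semicontinuous functions are weakly lower semicontinuous. Finally, $\phi(x,y)\ge(\|x\|-\|y\|)^2$, and $\phi(x,y)=0$ only if $x=y$.

Expanding both sides gives the three-point identity
$$\phi(p,z)=\phi(p,u)+\phi(u,z)+2\langle p-u,Ju-Jz\rangle. \tag{2.1}$$
If $D$ is nonempty, closed and convex and $u=\Pi_Dz$, then the first-order condition for a minimum says that the last term of (2.1) is nonnegative for $p\in D$. This gives Alber's inequality [2]:
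$$\phi(p,\Pi_Dz)+\phi(\Pi_Dz,z)\le\phi(p,z),\qquad\forall p\in D. \tag{2.2}$$

The next lemma is standard (compare [7]). We include its proof.

**Lemma 2.1** *If $\phi(x,y_n)\to0$, then $y_n\to x$.*

*Proof* We have $\|y_n\|\to\|x\|$, so we may assume $x\ne0$. It follows that $\langle x,Jy_n\rangle\to\|x\|^2$, and hence
$$\|Jy_n+Jx\|\ge\langle x,Jy_n+Jx\rangle/\|x\|\to2\|x\|.$$
Uniform convexity of $E^*$ gives $Jy_n\to Jx$. Therefore
$$\phi(y_n,x)+\phi(x,y_n)=2\langle y_n-x,Jy_n-Jx\rangle\to0.$$
Every weak cluster point $y$ of $\{y_n\}$ thus satisfies $\phi(y,x)=0$. So $y_n\rightharpoonup x$, and the Kadec-Klee property applies. $\square$

## 3 Existence results for the mixed equilibrium problem

Call $h:C\times C\to\mathbb R$ *admissible* if it has the following properties:

- (A1) $h(x,x)=0$ for all $x\in C$;
- (A2) $h$ is monotone;
- (A3) $\limsup_{t\downarrow0}h((1-t)x+tz,y)\le h(x,y)$ for all $x,y,z\in C$;
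- (A4) $h(x,\cdot)$ is convex and lower semicontinuous for all $x\in C$.

These are the conditions of [1], except that (A2) there asks only for (1.2).

Sums and positive multiples of admissible bifunctions are admissible. So is $\varphi(y)-\varphi(x)$ when $\varphi$ is convex and lower semicontinuous, and so is $\langle y-x,Jx-Jw\rangle$ for fixed $w\in E$. In particular, for admissible $f$ and such $\varphi$, the bifunction
$$g(x,y)=f(x,y)+\varphi(y)-\varphi(x) \tag{3.1}$$
is admissible, and $MEP(f,\varphi,C)=EP(g)$.

**Lemma 3.1** *Let $h$ be admissible.*

1. *If $u\in C$ and $h(y,u)\le0$ for all $y\in C$, then $u\in EP(h)$.*
2. *Such a point $u$ exists.*

*Proof* (1) For $y\in C$ and $0<t<1$, put $y_t=(1-t)u+ty$. Then
$$0=h(y_t,y_t)\le(1-t)h(y_t,u)+th(y_t,y)\le th(y_t,y).$$
Divide by $t$ and apply (A3).

(2) The sets $\{u\in C:h(y,u)\le0\}$ are weakly compact, so it suffices to consider finitely many points $y_1,\dots,y_m\in C$. We must show that $0$ belongs to
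$$K=\{s\in\mathbb R^m:\text{some }u\in C\text{ satisfies }h(y_j,u)\le s_j\text{ for all }j\}.$$
By (A4) and weak compactness of $C$, the nonempty set $K$ is convex and closed. If $0\notin K$, there is $\lambda\in\mathbb R^m$ with $\lambda\cdot s>0$ for all $s\in K$. Since $K$ is stable under increasing any coordinate, all $\lambda_j\ge0$, and we may normalize so that $\sum_j\lambda_j=1$. For $u=\sum_k\lambda_ky_k$, convexity and monotonicity give
$$0<\sum_j\lambda_jh(y_j,u)\le\sum_{j,k}\lambda_j\lambda_kh(y_j,y_k)\le0,$$
which is absurd. $\square$

**Lemma 3.2** *Let $g$ be admissible.*

1. *For all $w\in E$ and $r>0$, there is $u\in C$ with*
$$g(u,y)+\tfrac1r\langle y-u,Ju-Jw\rangle\ge0,\qquad\forall y\in C. \tag{3.2}$$
2. *Every such $u$ satisfies $\langle p-u,Ju-Jw\rangle\ge0$ for all $p\in EP(g)$.*
3. *If $(u_n,w_n,r_n)$ satisfy (3.2), $\inf_nr_n>0$, $u_n\to x$ and $w_n\to x$, then $x\in EP(g)$.*

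*Proof* The left side of (3.2) is an admissible bifunction of $(u,y)$, so Lemma 3.1 gives (1). By monotonicity, (3.2) implies
$$g(y,u)\le\tfrac1r\langle y-u,Ju-Jw\rangle,\qquad\forall y\in C.$$
Taking $y=p$ gives (2). In the situation of (3), the right side tends to $0$. Hence $g(y,x)\le0$ for all $y\in C$ by (A4), and Lemma 3.1(1) applies. $\square$

## 4 Strong convergence theorems

We use the definitions of [1]. Let $CB(C)$ denote the nonempty closed bounded subsets of $C$. For $S:C\to CB(C)$, put $F(S)=\{x:x\in Sx\}$, $S^0x=\{x\}$ and $S^{n+1}x=\bigcup_{y\in S^nx}Sy$.

**Definition 4.1** A family $S_i:C\to CB(C)$, $i\ge1$, is *uniformly quasi-$\phi$-asymptotically nonexpansive* if $\mathcal F=\bigcap_iF(S_i)\neq\emptyset$ and there are $l_n\ge1$ with $l_n\to1$ such that
$$\phi(p,z)\le l_n\phi(p,x),\qquad\forall p\in\mathcal F,\ x\in C,\ z\in S_i^nx,\ i\ge1,\ n\ge0.$$

**Definition 4.2** A mapping $S:C\to CB(C)$ is *uniformly $L$-Lipschitz* if $\|x'-y'\|\le L\|x-y\|$ whenever $x,y\in C$, $n\ge1$, $x'\in S^nx$ and $y'\in S^ny$.

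Taking $x=y$ shows that such an $S$ is single-valued, so we identify $S^nx$ with its only element. The closedness of the $S_i$, also assumed in [1], is not needed.

**Theorem 4.3** *Let $E$ and $C$ be as in Section 2. Let $f$ satisfy (A1)–(A4), so that in particular $f$ is monotone, and let $\varphi:C\to\mathbb R$ be convex and lower semicontinuous. Let $\{S_i\}_{i\ge1}$ be uniformly quasi-$\phi$-asymptotically nonexpansive, with each $S_i$ uniformly $L_i$-Lipschitz. Assume that $\Omega=\mathcal F\cap MEP(f,\varphi,C)\ne\emptyset$ and that*
$$r_n\ge a>0,\qquad\alpha_{n,i}\ge0,\qquad\sum_{i\ge0}\alpha_{n,i}=1,\qquad\alpha_{n,0}\to0 .$$
*Then (1.3) is well defined, and $\{x_n\}$ converges strongly to a point $\bar x\in MEP(f,\varphi,C)$. Moreover:*

- *(a) if $\bar x\in\mathcal F$, then $\bar x=\Pi_\Omega x_0$;*
- *(b) $\bar x\in F(S_i)$ for every $i\ge1$ that satisfies (W$_i$).*

*In particular, if (W$_i$) holds for all $i\ge1$, then $x_n\to\Pi_\Omega x_0$.*

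*Proof* Define $g$ by (3.1), put $z_{n,0}=x_0$, and write
$$\Phi_n(v)=\alpha_{n,0}\phi(v,x_0)+(1-\alpha_{n,0})\phi(v,x_n)+\zeta_n. \tag{4.1}$$
Note that $0\le\zeta_n\le4M^2(l_n-1)\to0$.

**Step 1. The scheme is well defined, and $\Omega\subset C_n$.** Suppose that $C_n$ is closed, convex and contains $\Omega$, as is true for $n=0$. Then $x_n=\Pi_{C_n}x_0$ exists. The series $Jw_n=\sum_{i\ge0}\alpha_{n,i}Jz_{n,i}$ converges absolutely, and $u_n$ exists by Lemma 3.2(1).

Let $p\in\Omega$. Apply (2.1) with $u=u_n$ and $z=z_{n,i}$, and average over $i$:
$$\sum_{i\ge0}\alpha_{n,i}\phi(p,z_{n,i})=\phi(p,u_n)+\sum_{i\ge0}\alpha_{n,i}\phi(u_n,z_{n,i})+2\langle p-u_n,Ju_n-Jw_n\rangle. \tag{4.2}$$
The left side is at most $\Phi_n(p)$ by Definition 4.1, and the last term is nonnegative by Lemma 3.2(2). Hence
$$\phi(p,u_n)+\sum_{i\ge0}\alpha_{n,i}\phi(u_n,z_{n,i})\le\Phi_n(p),\qquad\forall p\in\Omega. \tag{4.3}$$
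In particular, $\Omega\subset C_{n+1}$. The set $C_{n+1}$ is closed and convex because $\phi(\cdot,u_n)-\Phi_n$ is continuous and affine.

**Step 2. The sequences $\{x_n\}$ and $\{u_n\}$ have a common limit.** Let $\bar x$ be a weak cluster point of $\{x_n\}$. The sets $C_n$ decrease and are weakly closed, so $\bar x$ lies in all of them. The numbers $\phi(x_n,x_0)$ are nondecreasing, and their limit is at least $\phi(\bar x,x_0)$ by weak lower semicontinuity. Thus (2.2), followed by $\bar x\in C_{n+1}$, gives
$$\phi(\bar x,x_n)\le\phi(\bar x,x_0)-\phi(x_n,x_0)\to0,\qquad\phi(\bar x,u_n)\le\Phi_n(\bar x)\to0.$$
By Lemma 2.1, $x_n\to\bar x$ and $u_n\to\bar x$. Passing to the limit in (2.2) for $D=C_n$ and $z=x_0$, we obtain
$$\phi(p,\bar x)+\phi(\bar x,x_0)\le\phi(p,x_0),\qquad\forall p\in\Omega. \tag{4.4}$$
So if $\bar x\in\Omega$, it is the unique minimizer of $\phi(\cdot,x_0)$ on $\Omega$.

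**Step 3. The limit solves (1.1).** Fix $p\in\Omega$. Both $\phi(p,u_n)$ and $\Phi_n(p)$ tend to $\phi(p,\bar x)$, so the sum in (4.3) tends to $0$. Since $|\phi(\bar x,z)-\phi(u_n,z)|\le4M\|\bar x-u_n\|$ for $z\in C$, it follows that
$$\delta_n:=\sum_{i\ge0}\alpha_{n,i}\phi(\bar x,z_{n,i})\to0. \tag{4.5}$$
Convexity of $\|\cdot\|^2$ on $E^*$ gives $\phi(\bar x,w_n)\le\delta_n$, so $w_n\to\bar x$ by Lemma 2.1. Lemma 3.2(3) now yields $\bar x\in MEP(f,\varphi,C)$. Together with (4.4), this proves (a).

**Step 4. The limit is fixed by $S_i$ if (W$_i$) holds.** Choose a subsequence of indices $n$ along which $\alpha_{n,i}$ and $\alpha_{n+1,i}$ stay above a positive constant. Along it, (4.5) and Lemma 2.1 give $z_{n,i}\to\bar x$ and $z_{n+1,i}\to\bar x$. Therefore, along the same subsequence,
$$
\begin{aligned}
\|S_i\bar x-\bar x\|&\le\|S_i\bar x-S_i^{n+1}x_n\|+\|S_i^{n+1}x_n-S_i^{n+1}x_{n+1}\|+\|z_{n+1,i}-\bar x\|\\
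&\le L_i\|\bar x-z_{n,i}\|+L_i\|x_n-x_{n+1}\|+\|z_{n+1,i}-\bar x\|\to0 .
\end{aligned}
$$
This proves (b). $\square$

For one mapping, no additional condition on the weights is needed. This gives [1, Corollary 4.5] for monotone $f$.

**Corollary 4.4** *Under the hypotheses of Theorem 4.3, suppose that $S_i=S$ for all $i\ge1$. Then $x_n\to\Pi_\Omega x_0$.*

*Proof* Here $Jw_n=\alpha_{n,0}Jx_0+(1-\alpha_{n,0})JS^nx_n$. The iterates are thus unchanged if we take $\alpha_{n,i}=2^{-i}(1-\alpha_{n,0})$ for $i\ge1$, and these weights satisfy every (W$_i$). $\square$

The next two examples satisfy all the printed hypotheses of [1, Theorem 4.3]. In both, $E=\mathbb R$, $C=[-1,1]$ and $\varphi=0$, so that $J$ is the identity and $\phi(x,y)=(x-y)^2$.

**Example 4.5** (Monotonicity cannot be omitted.) Let $f(x,y)=x(x-y)$. It satisfies (A1), (A3), (A4), and (1.2) with $\xi(t)=t^2$. Let every $S_i$ be the identity, so that $\Omega=\{-1,0,1\}$. Take
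$$l_n=1,\qquad r_n=\tfrac12,\qquad\alpha_{n,0}=0,\qquad\alpha_{n,i}=2^{-i}\ (i\ge1),\qquad x_0=\tfrac14 .$$
Every (W$_i$) holds, and $w_n=x_n$. The inequality defining $u_n$ reads $(y-u_n)(u_n-2x_n)\ge0$ for all $y\in C$. By induction,
$$u_n=\min\{2x_n,1\},\qquad x_{n+1}=\tfrac12(x_n+u_n),\qquad C_{n+1}=[x_{n+1},1].$$
Thus $x_n\to1$, whereas $\Pi_\Omega x_0=0$.

**Example 4.6** (The weight condition cannot be omitted.) Let $f=0$, $S_1x=-x$, and $S_ix=x$ for $i\ge2$, so that $\Omega=\{0\}$. Take $r_n=1$ and any convex weights such that $\alpha_{n,0}\to0$ and $\alpha_{n,1}\to0$ along the odd integers. Put $b_n=2\alpha_{n,1}$ for odd $n$ and $b_n=0$ for even $n$. Take $l_n=1+b_n^2$ and $x_0=1$.

If $x_n=1$, then $u_n=w_n=1-b_n$ and $\phi(1,u_n)=b_n^2=\zeta_n$. Hence $1\in C_{n+1}$ and $x_{n+1}=1$. So $x_n=1\notin\Omega$ for all $n$.

The simplest case is $\alpha_{n,1}\equiv0$, with $l_n\equiv1$. The example also allows all weights to be positive and $\alpha_{n,1}=\frac12$ for every even $n$. Therefore neither positivity nor $\limsup_n\alpha_{n,i}>0$ can replace (W$_i$).

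**Remark 4.7** One might try to admit truly multivalued mappings by stating Definition 4.2 with the Hausdorff metric. The theorem would then be false. On the closed unit disc of $\mathbb C=\mathbb R^2$, let $S_ix=\{\omega x,\omega^2x\}$ with $\omega=e^{2\pi\sqrt{-1}/3}$. All iterates of $S_i$ are nonexpansive for the Hausdorff metric, $\mathcal F=\{0\}$, and $x\in S_i^nx$ for $n\ne1$. Take $f=\varphi=0$, $l_n=1$ and $x_0=1$. Let $\alpha_{1,0}=1$, and for $n\neq1$ let $\alpha_{n,0}=0$, $\alpha_{n,i}=2^{-i}$ and $z_{n,i}=x_n$ $(i\ge1)$. Then $x_n=1$ for all $n$.

## 5 Application

The same argument treats the scheme of [1, Theorem 5.1] for systems, with $\zeta_n=0$ and a condition on the weights.

**Theorem 5.1** *Let $E$ and $C$ be as in Section 2. For $i\ge1$, let $f_i$ be admissible, let $\varphi_i:C\to\mathbb R$ be convex and lower semicontinuous, and define $g_i$ by (3.1). Assume that $\Gamma=\bigcap_iMEP(f_i,\varphi_i,C)\ne\emptyset$. Let $r>0$, and take convex weights with $\alpha_{n,0}\to0$ and $\limsup_n\alpha_{n,i}>0$ for each $i\ge1$. Define*
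$$
\begin{cases}
x_0\in C,\quad C_0=C,\\
z_{n,i}\in C,\quad g_i(z_{n,i},y)+\frac1r\langle y-z_{n,i},Jz_{n,i}-Jx_n\rangle\ge0\quad\forall y\in C,\ i\ge1,\\
u_n=J^{-1}\big(\alpha_{n,0}Jx_0+\sum_{i\ge1}\alpha_{n,i}Jz_{n,i}\big),\\
C_{n+1}=\{v\in C_n:\phi(v,u_n)\le\alpha_{n,0}\phi(v,x_0)+(1-\alpha_{n,0})\phi(v,x_n)\},\\
x_{n+1}=\Pi_{C_{n+1}}x_0,\quad n\ge0 .
\end{cases}
$$
*Then $x_n\to\Pi_\Gamma x_0$.*

*Proof* The points $z_{n,i}$ exist by Lemma 3.2(1). By Lemma 3.2(2) and (2.1), they satisfy $\phi(p,z_{n,i})\le\phi(p,x_n)$ for $p\in\Gamma$ and $i\ge1$. Put $z_{n,0}=x_0$, $w_n=u_n$ and $\zeta_n=0$. The last term of (4.2) vanishes, so (4.3) holds with $\Gamma$ in place of $\Omega$.

Since $\|u_n\|\le M$, the rest of Step 1, Step 2 and the derivation of (4.5) apply unchanged. Thus $x_n\to\bar x$, (4.4) holds on $\Gamma$, and $\delta_n\to0$. For each $i\ge1$, Lemma 2.1 gives $z_{n,i}\to\bar x$ along a subsequence on which $\alpha_{n,i}$ stays above a positive constant. Lemma 3.2(3) shows that $\bar x\in EP(g_i)$. Hence $\bar x\in\Gamma$, and (4.4) gives $\bar x=\Pi_\Gamma x_0$. $\square$

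## 6 Conclusion

The convergence theorem of [1] fails as printed. It holds, with its other hypotheses and its scheme unchanged, when $f$ is monotone and every (W$_i$) is satisfied. The examples show that neither addition can be deleted, though we do not claim that they are the weakest possible. Once separation has supplied the points $u_n$, inequality (4.3) both keeps the solutions inside the shrinking sets and forces the limit to be a solution.
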